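# Algorithmic Collusion Beyond Two Prices: A Sharp Worst-Case Bound for Noiseless UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen, Misra and Pai (2021) prove that two symmetric sellers running UCB on deterministic demand collude with certainty when each has two prices. We find how much of this guarantee survives with $K$ prices. Let $\rho_K$ be the fraction of permutations of $K$ objects that are their own inverse, so that $\rho_2=1$, $\rho_3=2/3$ and $\rho_K=(K!)^{-1/2+o(1)}$. Barring ties, the sellers collude with probability at least $\rho_K$. Our main result is that this bound is attained for every $K\ge3$. The examples are linear markets near the original calibration, with $K-2$ dominated prices added to the competitive and collusive ones. For almost every such market, once the number of consumers is large enough, the sellers settle at the collusive price with probability exactly $\rho_K$ and at the Nash price otherwise.

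## 1. Introduction

A pricing algorithm starts with a list of candidate prices and no data. A standard first step is to try each price once, in random order. To a monopolist the order is irrelevant. We show that in a duopoly it can decide whether consumers pay the monopoly price or the competitive price in the long run.

Our starting point is Hansen, Misra and Pai (2021), henceforth HMP. They study two symmetric firms that ignore each other and price with the Upper Confidence Bound (UCB) algorithm. With deterministic demand and two prices, they prove that the firms move in lockstep from the third period and almost always charge the high price. They argue from simulations that the phenomenon extends to more prices.

In this paper we ask how far the theorem itself extends. The opening round matches each price of one firm with a price of the other, and so defines a random permutation. For substitute products, and barring ties, the firms move in lockstep from then on exactly when this permutation is an *involution*, that is, its own inverse. Every permutation of two prices is an involution. Fewer than 0.3% of the permutations of ten prices are.

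A loss of lockstep need not mean competition. The algorithms experiment forever, and one simultaneous trial of the high price can start a cartel. Our main result shows that nevertheless no better guarantee is possible. For every $K\ge3$ we construct linear markets in which *every* non-involution leads to the Nash price. The construction uses generic parameters near HMP's calibration, many consumers, and $K-2$ low prices that are never worth charging. On some paths the firms first collude for an exponentially long time, and a price war then ends the collusion for good.

The closest later result is by Douglas, Provost and Sundararajan (2026). They extend HMP's theorem to symmetric deterministic bandit algorithms in the two-action prisoner's dilemma, and report that random tie-breaking need not prevent collusion there. Bichler, Durmann and Oberlechner (2026) observe supra-competitive UCB prices in simulations with more prices. They also prove convergence to near-Nash prices for mean-based algorithms, a class that Nisan and Zerah (2026) enlarge. Those theorems exclude persistent play of dominated prices, so they cannot cover UCB. Cooper, Homem-de-Mello and Kleywegt (2015) and Baek, Farias and Wu (2026) show that initial prices matter for sellers who fit misspecified regressions. We know of no earlier theorem giving the collusion probability of noiseless UCB with random openings and more than two prices.

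Section 2 sets up the model and Section 3 works through a three-price market. Section 4 states the general results, Section 5 discusses their practical meaning, and Section 6 concludes. Proofs are in the appendix.

## 2. Many-Price Bandits Setup

Two firms choose from the same $K$ prices. A firm that charges $p$ against $q$ earns exactly $\pi(p,q)$ and sees only its own profit. In period $t$ it charges the price with the highest index

$$\bar\pi+\sqrt{2\ln t/n},$$

where $n$ is the number of times it has charged that price and $\bar\pi$ is its mean profit there (Auer, Cesa-Bianchi and Fischer, 2002). Untried prices have infinite index. Ties are broken uniformly and independently.

In the first $K$ periods, the *opening*, each firm therefore tries all prices in a uniformly random order. Let $\sigma(p)$ be firm 2's price in the opening period in which firm 1 charges $p$. Then $\sigma$ is a uniformly random permutation. It is an involution with probability

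$$\rho_K=\sum_{0\le i\le K/2}\frac{1}{2^i\,i!\,(K-2i)!}=(K!)^{-1/2+o(1)}.$$

The asymptotics are classical (Chowla, Herstein and Moore, 1951).

| $K$ | 2 | 3 | 4 | 5 | 10 | 91 |
|---|---|---|---|---|---|---|
| $\rho_K$ | 1 | 2/3 | 5/12 | 13/60 | $\approx0.0026$ | $\approx10^{-67}$ |

The firms *settle at* $p$ if both charge $p$ in all but $O(\ln t)$ of the first $t$ periods. A market is *tie-free* if no two indices of a firm coincide after the opening. Almost every market is tie-free.

Our examples use HMP's untruncated linear demand with an integer number $M$ of consumers per period:

$$\pi(p,q)=M\,u(p,q),\qquad u(p,q)=p(\alpha-\beta p+\gamma q).$$

Raising $M$ is equivalent to shrinking the exploration bonus. HMP's calibration is $(\alpha,\beta,\gamma)=(0.48,0.9,0.6)$, with Nash price $0.4$ and joint-monopoly price $0.8$. We write $\theta\in\mathbb R^{K+3}$ for the vector listing $\alpha,\beta,\gamma$ and the $K$ prices. The prices near $0.4$ and $0.8$ are called $L$ and $H$.

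## 3. Results for Three Prices

Take HMP's calibration and add the price $0.6$. Profits per consumer are as follows.

| Own price | Rival at 0.4 | Rival at 0.6 | Rival at 0.8 |
|---|---|---|---|
| 0.4 | 0.144 | 0.192 | 0.240 |
| 0.6 | 0.108 | 0.180 | 0.252 |
| 0.8 | 0 | 0.096 | 0.192 |

Four of the six permutations are involutions, and they leave the firms with identical data. The other two produce, up to renaming the firms, the pairs $(0.4,0.6)$, $(0.6,0.8)$ and $(0.8,0.4)$. Both firms then move to $0.4$. Each keeps testing the higher prices, but on its own timetable, so every test is undercut.

**Proposition 1.** *For almost every $\theta$ in a neighborhood of this market, and all sufficiently large $M$, the firms settle at $H$ with probability $2/3$ and at the Nash price $L$ with probability $1/3$.*

The proof is in Appendix A.3.

## 4. Theoretical Foundations

We first identify the exact scope of the lockstep argument. The following result holds at any scale of profits.

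**Theorem 1.** *Suppose $\pi(p,q)$ is strictly increasing in $q$ and $\pi(p,p)$ has a unique maximizer $p^*$.*

1. *If $\sigma$ is an involution and the market is tie-free, the firms charge equal prices in every period after the opening and settle at $p^*$.*
2. *If $\sigma$ is not an involution, the firms charge different prices in some period after the opening.*

The proof is in Appendix A.1. Part 1 is HMP's induction, applied to $K$ prices. It gives the lower bound $\rho_K$ on the probability of collusion. Our main theorem shows that this bound cannot be raised.

**Theorem 2.** *Let $K\ge3$. Let $\theta_0$ consist of HMP's calibration, the prices $L=0.4$ and $H=0.8$, and any $K-2$ distinct prices in $(0.01,0.04)$. There is a neighborhood $U$ of $\theta_0$ such that, for almost every $\theta\in U$ and every integer $M\ge M_0(\theta)$:*

1. *if $\sigma$ is an involution, the firms settle at the collusive price $H$;*
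2. *for every other $\sigma$, they settle at the Nash price $L$.*

*In particular, the probability of collusion is exactly $\rho_K$.*

The proof is in Appendices A.4–A.6. We call the added prices *decoys*. On $U$, the price $L$ is strictly dominant and $H$ is the most profitable common price.

The hardest case arises when the opening treats $L$ and $H$ symmetrically and only permutes a few decoys in a cycle. The firms may then collude, testing $L$ together and rejecting it together. But they test some decoy at different times. Between those two tests, one firm's estimate of $H$ has been damaged and the other's has not. Sooner or later a test of $L$ falls in such an interval, and one firm runs it alone.

That firm finds undercutting profitable and continues. Its rival's estimate of $H$ is worn down to the Nash profit, and later so is its own. Most of the proof shows that the firms never again try $H$ in the same period, although each tries it infinitely often.

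## 5. Practical Relevance

The results concern symmetric firms with deterministic demand. Within that setting they have three implications.

First, the opening order acts as a coordination device. Two firms that both sweep the price list upward produce an involution. So do two firms that sweep it in opposite directions. The same sweep shifted cyclically by one position does not when $K\ge3$. In the markets of Theorem 2, that shift lowers the long-run price from about $0.8$ to about $0.4$.

Second, a long spell of collusion need not be permanent. In those markets, if $\sigma(H)=H$, both firms charge $H$ for $\exp(\Omega(M^2))$ periods. They still settle at $L$ unless the whole of $\sigma$ is an involution.

Third, lockstep from the opening is negligible on fine grids. On HMP's 91-price grid, Theorem 1 bounds its probability by about $10^{-67}$. This does not contradict their simulations, which use noise, a tuned index, arm elimination and a finite horizon. It does suggest that the high prices in those simulations need a different explanation from the two-price proof.

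## 6. Conclusion

With two prices, noiseless symmetric UCB sellers always collude. With $K$ prices, the best guarantee across tie-free markets is $\rho_K$, even when demand is linear.

This is a worst-case statement. The matching examples need generic parameters and a large market, and for $K\ge4$ they use decoys. The long-run outcome on a fine, evenly spaced grid at HMP's own scale remains open.

## References

Auer, P., N. Cesa-Bianchi, and P. Fischer (2002): "Finite-time Analysis of the Multiarmed Bandit Problem," *Machine Learning*, 47, 235–256.

Baek, J., V. F. Farias, and F. Wu (2026): "Misspecified Estimate-then-Optimize Leads to Supra-Competitive Prices," arXiv:2605.16064.

Bichler, M., J. Durmann, and M. Oberlechner (2026): "Online Optimization Algorithms in Repeated Price Competition: Equilibrium Learning and Algorithmic Collusion," arXiv:2412.15707.

Brudnyi, Yu. A. and M. I. Ganzburg (1973): "On an Extremal Problem for Polynomials in $n$ Variables," *Mathematics of the USSR-Izvestiya*, 7, 345–356.

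Chowla, S., I. N. Herstein, and W. K. Moore (1951): "On Recursions Connected with Symmetric Groups I," *Canadian Journal of Mathematics*, 3, 328–334.

Cooper, W. L., T. Homem-de-Mello, and A. J. Kleywegt (2015): "Learning and Pricing with Models That Do Not Explicitly Incorporate Competition," *Operations Research*, 63, 86–103.

Douglas, C., F. Provost, and A. Sundararajan (2026): "The Illusion of Collusion," arXiv:2411.16574.

Hansen, K. T., K. Misra, and M. M. Pai (2021): "Algorithmic Collusion: Supra-competitive Prices via Independent Algorithms," *Marketing Science*, 40, 1–12.

Nisan, N. and E. Zerah (2026): "Domination-Avoiding Learning Agents Cannot Collude," arXiv:2606.01275.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

In the opening, firm 1 observes $\pi(p,\sigma(p))$ at price $p$, and firm 2 observes $\pi(p,\sigma^{-1}(p))$. If $\sigma$ is an involution, their data coincide. Without ties, induction gives equal prices forever.

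Now let $\sigma$ be arbitrary, and suppose prices are equal in every period after the opening. Firm $j$'s total profit from $n$ uses of $p$ is then $n\pi(p,p)+e_j(p)$ for a constant $e_j(p)$. For large $t$ the index of $p^*$ is at least $\pi^*=\pi(p^*,p^*)$, so every other price is charged $O(\ln t)$ times. This proves part 1. It also shows that the index of $p^*$ is $\pi^*+O(\sqrt{\ln t/t})$, and hence that every price is charged infinitely often.

If $\sigma$ is not an involution, at least three prices satisfy $\sigma(p)\neq\sigma^{-1}(p)$. Choose one with $p\ne p^*$. Then $e_1(p)\neq e_2(p)$.

There are arbitrarily large $t'<t$, with $t-t'=O(\ln t)$, such that $p^*$ is charged at $t'$ and the next use of $p$ is at $t$. Each firm's index of $p$ is at most that of $p^*$ at $t'$, and at least that of $p^*$ at $t$. So both indices of $p$ equal $\pi^*+O(\sqrt{\ln t/t})$ at $t$. But they differ by $|e_1(p)-e_2(p)|/n$ with $n=O(\ln t)$, a contradiction. ∎

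### A.2. Preliminaries for linear markets

Let $U$ be a bounded neighborhood in parameter space. For each $M$, a tie confines $\theta$ to one of countably many null sets, because the difference between the means of $u$ at $p$ and $p'$ has $\alpha$-coefficient $p-p'$. We discard these sets. Theorem 1 then settles all involutions.

Divide the indices by $M$ and subtract $u(L,L)$. Put

$$v=u-u(L,L),\qquad w_t=\sqrt{2\ln t}/M.$$

A price with $n$ observations of $v$ and mean $\mu$ now has index $\mu+w_t/\sqrt n$. Write $I_p^j$ for firm $j$'s index of $p$.

Let $N(p,q)$ count the past periods in which firm 1 charged $p$ and firm 2 charged $q$. Firm 1's *record* at $p$ is $N(p,\cdot)$, and firm 2's is $N(\cdot,p)$. The *size* of a record is its number of observations. A *trial* is a use of a price after the opening. Two prices *meet* if they are charged against each other after the opening.

**Conventions.** Estimates concern periods with $w_t\ge0.01$, so that $\ln t=\Omega(M^2)$. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\ln t$. Constants do not depend on $M$ or $t$. Unless stated otherwise, $o(\cdot)$ refers to $M\to\infty$, uniformly in $t$. In particular, $w_{t+1}-w_t$ is both $o(1/t)$ and $\tilde\Omega(1/t)$.

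If a price with size $n$, mean $\mu$ and index $I$ is charged and earns $y$, its next index $I'$ satisfies

$$(n+1)(I'-I)=y-I+w_t(\sqrt{n+1}-\sqrt n)+(w_{t+1}-w_t)\sqrt{n+1}.\tag{1}$$

The right side lies between $y-I$ and $y-(I+\mu)/2+o(1)$.

The first lemma is a standard Diophantine estimate.

**Lemma 1.** *There is $C_1$ such that almost every $\theta\in U$ has an $\varepsilon_0>0$ with the following property. Every nonzero integer polynomial $Q$ of degree at most 6, with coefficients bounded by $R$, satisfies $|Q(\theta)|\ge\varepsilon_0R^{-C_1}$.*

*Proof.* For a nonzero polynomial $Q$ of degree at most $d$ on a convex body $V\subset\mathbb R^n$, the set where $|Q|\le\varepsilon\sup_V|Q|$ has measure at most $4n\varepsilon^{1/d}|V|$ (Brudnyi and Ganzburg, 1973). Take for $V$ a ball containing $U$. Our polynomials have $\sup_V|Q|$ bounded away from zero, and their number is polynomial in $R$. For large $C_1$, the Borel–Cantelli lemma gives the claim. ∎

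We fix $\varepsilon_0$ and consider only those $\theta$ with this property. Constants may depend on $\varepsilon_0$. A union over $\varepsilon_0=1,1/2,1/3,\dots$ recovers almost every $\theta$.

**Lemma 2 (separation).** *There is $C_0\ge1$ with the following property. Let $B,B'\in\{L,H\}$. Take records at $p\ne B$ and $p'\ne B'$ of size at most $n$, where $n\ge2$. Suppose that, at a common value of $w$, their indices are within $n^{-C_0}$ of $v(B,B)$ and $v(B',B')$ respectively. Then $\{p,B\}=\{p',B'\}$. If $B=B'$, the records are identical.*

*Proof.* Let the first record consist of rival prices $q_1,\dots,q_m$. Define its *deficit* as $D=\sum_i\big(u(B,B)-u(p,q_i)\big)$. Define $m'$ and $D'$ likewise.

Both $D^2/m$ and $D'^2/m'$ equal $w^2+O(n^{1-C_0})$. So the integer polynomial $m'D^2-mD'^2$ has value $O(n^{3-C_0})$. It has degree at most 6 and coefficients $O(n^3)$. For large $C_0$, Lemma 1 forces it to vanish identically.

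Thus $\sqrt{m'}D=\pm\sqrt mD'$ as polynomials. The coefficient of $\alpha$ in $D$ is $m(B-p)$, so $\{p,B\}=\{p',B'\}$ and $m=m'$. If $B=B'$, then $D=D'$, and the coefficient of $\gamma$ identifies the rival prices. ∎

Call a stretch of play *calm with base $B$* if it begins with $(B,B)$, both indices of $B$ are $v(B,B)+\tilde O(t^{-1/2})$ throughout, and other prices are charged only at size $\tilde O(1)$.

**Lemma 3.** *In a calm stretch, two different non-base prices are never charged in the same or consecutive periods. If both firms charge $p\ne B$ together, the records at $p$ that they held when they last charged $B$ are identical.*

*Proof.* Suppose a firm charges $p\ne B$ at $t$. It last charged $B$ at most $\tilde O(1)$ periods earlier. Its record at $p$ then had index at most that of $B$. At the next use of $p$, the same record had index at least that of $B$. Evaluated at $w_t$, this record therefore has index $v(B,B)+\tilde O(t^{-1/2})$. Apply Lemma 2. ∎

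### A.3. Proof of Proposition 1

Let $X$ be the middle price. Up to renaming the firms, a non-involution produces the pairs $(L,X)$, $(X,H)$ and $(H,L)$. We claim that some firm charges $L$ in every later period.

Until the first exception, every observation at $L$ is nonnegative, so $L$ has a positive index. The prices $X$ and $H$ meet only $L$, and $v(X,L)$ and $v(H,L)$ are negative. Hence they are charged only at size $O(1+w_t^2)$.

Firm 2's opening observations at $X$ and $H$ are below $-0.03$, so an exception requires $w_t>0.03$. By then play is calm with base $L$. By Lemma 3, an exception requires identical records at $X$ or at $H$. Both are impossible, since $N(X,H)=1$ and $N(H,X)=0$. So there is no exception, and the firms settle at $L$. ∎

### A.4. Proof of Theorem 2: every cartel breaks

Assume that $\sigma$ is not an involution. The letter $J$ denotes a decoy. Put

$$g=v(H,H),\qquad \tau=v(L,H),\qquad s=-v(H,L).$$

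Take for $U$ a small box in the coordinates of A.6. We require $g,\tau,s$ to be within $10^{-4}$ of $0.048$, $0.096$, $0.144$ on $U$. We also require, for all $J$ and $q$,

$$-0.094<v(L,J)<-0.086,\qquad -0.332<v(H,J)<-s,\qquad -0.144<v(J,q)<-0.107.$$

Two facts follow. A decoy is charged only at size $O(w_t^2)$, since its index must exceed $-0.094$. And by (1), a decoy of size $n$ charged at a nonnegative index loses at least $0.03/(n+1)$ of index.

**Lemma 4.** *Suppose that:*

- *before period $t$, no decoy has met $H$ or a different decoy, and every decoy trial was made at a positive index;*
- *both indices of $L$ are $O(t^{-1/6})$, and $N(L,L)=(1-o(1))t$;*
- *play is $(L,L)$ at $t-1$ and $(H,H)$ at $t$, with identical records at $H$.*

*Then the records at $L$ are also identical.*

*Proof.* Fix $J$, with sizes $n_1$ and $n_2$, and let $S_j=n_jI_J^j$ at $t-1$. Then $S_j\le o(1)$, because $L$ was charged. Also $S_j\ge-1$, because this holds after the opening and after each trial, and $S_j$ rises in between.

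Apart from the opening, the two records at $J$ differ only in their meetings with $L$. Therefore

$$S_1-S_2=(n_1-n_2)\Big(v(J,L)+\frac{w}{\sqrt{n_1}+\sqrt{n_2}}\Big)+O(1).$$

Since $w/\sqrt{n_j}\le0.144+o(1)$, the bracket is below $-0.03$. So $n_1-n_2=O(1)$, and $l_J=N(L,J)-N(J,L)$ is $O(1)$.

Identical records at $H$ give $N(L,H)=N(H,L)$. Hence

$$t(I_L^1-I_L^2)=\sum_Jl_J\,v(L,J)+o(1).$$

Both indices of $L$ crossed the common index of $H$ between $t-1$ and $t$. In that step all three moved by $o(1/t)$. So the sum is $o(1)$. Its coefficients are bounded, so Lemma 1 makes every $l_J$ zero. ∎

**Step 1: the start.** If $\sigma(H)=H$, both firms charge $H$ as long as $w_t<g$. We then say that a *cartel* starts at $t_c=K+1$.

Otherwise both charge $L$ as long as $w_t\le0.012$. Until $(H,H)$ is played, every price other than $L$ has mean below $-0.107$, so it is charged only at size $O(w_t^2)$. Play is thus calm with base $L$, and the indices of $L$ are positive. If $(H,H)$ is never played, the firms settle at $L$ and we are done.

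So suppose $(H,H)$ is first played at $t_c$, where we again say that a cartel starts. By Lemma 3, earlier trials of $H$ met $L$. Each lowered the index of $H$ by $\tilde\Omega(1)$. Indeed, the right side of (1) is at most $-s+0.332(\sqrt2-1)+o(1)<0$ when $n=1$, and at most $-s+0.12+o(1)<0$ when $n\ge2$.

Hence neither firm charged $H$ at $t_c-1$. By Lemma 3, play at $t_c-1$ was $(L,L)$, and the records at $H$ are identical at $t_c$. By Lemma 4, so are the records at $L$.

After $r$ consecutive periods of $(H,H)$, with $1\le r\le2t_c$, the index of $H$ is at least $rg/(r+\tilde O(1))$. The other indices are at most $\tilde O(t_c^{-1/2})+o(r/t_c)$. So $(H,H)$ continues through period $3t_c$.

Every cartel is therefore of one of two types.

- *Type A:* at $t_c$ the firms have identical records at $L$ and identical records at $H$.
- *Type B:* $\sigma(H)=H$ and $\sigma^2(L)\ne L$.

**Step 2: the cartel.** Let $t_0$ be the first period after $t_c$ in which $L$ meets $H$. Until then, all prices other than $H$ have mean at most $o(1)$. By induction they are charged only at size $O(w_t^2)$. So after the initial run of $(H,H)$, play is calm with base $H$, and $N(H,H)\ge t/2$.

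In type B, each firm's first departure from $H$ is to $L$, its best remaining opening observation. The records at $L$ differ, so by Lemma 3 the first departure is made alone. Thus $t_0<\infty$ and $w_{t_0}=O(1)$, and there is no decoy trial before $t_0$.

In type A, the price $L$ meets only itself before $t_0$, so its records stay identical. Put $h_J=N(H,J)-N(J,H)$ and $\Phi=\sum_Jh_J(H-J)$. Then

$$I_H^1-I_H^2=-\frac{\gamma H\,\Phi}{N(H,H)}+\tilde O(t^{-3/2}).\tag{2}$$

Suppose $t_0=\infty$. For the rest of this step, limits are taken as $t\to\infty$ with $M$ fixed. Every price is tried infinitely often. By (1) and Lemma 3, late departures from $H$ last one period. A trial from size $n$ and deficit $D$ (with base $H$) occurs at $w^2=D^2/n+o(1)$. In particular, the joint trial of $L$ from size $m$ occurs at $w^2=mg^2+\text{const}+o(1)$.

At each such trial, both indices of $H$ have just crossed the common index of $L$, so they differ by $o(1/t)$. By (2), $\Phi\to0$ along these trials. Each decoy trial raises its $D^2/n$ by $\Omega(1)$, so the vector $h$ changes by a bounded amount between successive trials of $L$. The numbers $H-J$ are linearly independent over the rationals. Hence $h$ is eventually constant along the trials of $L$.

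On the other hand, identical records at $H$ at time $t_c$ imply $\sigma^2(H)=H$. So $\sigma$ has a cycle of length at least three that avoids $H$. This cycle contains decoys $J$ and $J'=\sigma(J)$. Since $N(J,J')=1$ and $N(J',J)=0$ forever, the two records at $J$ always differ. By Lemma 3, $J$ meets only $H$ during the cartel.

Firm $j$'s deficit at $J$ is therefore $n\Delta+e_j$, where $\Delta=u(H,H)-u(J,H)$ and $e_1,e_2$ are distinct integer polynomials not involving $\alpha$. Its trials occur at

$$w^2=n\Delta^2+2\Delta e_j+o(1).$$

Comparing coefficients of $\alpha$ and using Lemma 1, we see that $2(e_1-e_2)/\Delta$ is not an integer and that $g^2/\Delta^2$ is irrational.

Modulo $\Delta^2$, the two firms' trials of $J$ thus converge to two distinct points of a circle. The value of $h_J$ differs on the two arcs between these points. The trials of $L$ are dense on the circle, so $h_J$ is not eventually constant along them. This contradiction shows that $t_0<\infty$.

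**Step 3: the state at the break.** Name the firms so that play at $t_0$ is $(L,H)$, and let $a=N(H,H)$ at that time. All other entries of $N$ are $\tilde O(1)$, and

$$I_L^1=g+w_{t_0}/\sqrt a+\tilde O(1/a).\tag{3}$$

In type A this holds because $I_H^1\le I_L^1=I_L^2\le I_H^2$. In type B it holds because $I_L^1$ has just crossed $I_H^1$. In both types $I_L^2\ge I_L^1-0.008>0$.

In type A, $h=0$ would produce a tie, and (2) gives $\Phi\ge-o(1)$. Therefore

$$\text{in type A, }h_J>0\text{ for some }J\text{ at }t_0.\tag{4}$$

### A.5. Proof of Theorem 2: the price war

Let $A=4C_0$. Call a period $t>t_0$ a *failure* if firm 2 charges $H$ while firm 1 does not charge $L$, or if $t>a^A$ and $H$ meets a decoy. We show that a first failure requires one of three coincidences, labeled (I)–(III). All estimates apply up to the start of the first failure.

Until then $N(H,H)=a$, and no $h_J$ decreases. Write

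$$b=N(H,L),\qquad c=N(L,H),\qquad d=N(L,L).$$

Let $n_j$ and $m_j$ be firm $j$'s sizes at $H$ and $L$.

**Step 4: firm 1 keeps undercutting.** For the first $a^{1/4}$ periods from $t_0$, both indices of $H$ are $g+\tilde O(a^{-1/2})$. A decoy charged in these periods would have had such an index at $t_0$, contradicting (3) and Lemma 2. For the same reason, firm 2 does not charge $L$ in these periods in type B.

Suppose firm 1 has charged $L$ since $t_0$ and has met $H$ in $r\ge1$ of those periods. If firm 2 has not tried $L$ since $t_0$, then $m_1(I_L^1-g)\ge r(\tau-g)-o(1)$.

Otherwise we are in type A, and firm 1's record at $L$ is firm 2's plus $r$ observations $\tau$. Firm 2's latest trial of $L$ had index at least $g-\tilde O(a^{-1/2})$ and mean at most $o(1)$. So $w\ge(g-o(1))\sqrt{m_2-1}$, and

$$m_1(I_L^1-g)\ge r(\tau-g)-g+w\big(\sqrt{m_2+1}-\sqrt{m_2-1}\big)-o(1)\ge r(\tau-g)-0.3g.$$

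In either case $I_L^1\ge g+\tilde\Omega(1)$, so firm 1 charges $L$ again.

We next show that it continues through the period $t_1$ in which $d$ reaches $\lceil a/40\rceil$. While it does so, $I_L^2$ stays positive. Firm 2 therefore charges $H$ only at a positive index, so $c\le ag/s+\tilde O(\sqrt a)$ and $t=O(a)$. Firm 1's other indices thus stay below $g+o(1)$.

While $c\le a/20$ we have $I_H^2\ge0.8g$, so $d=\tilde O(1)$. Hence $d\le c/2+1$ from the end of the first $a^{1/4}$ periods until $t_1$. This gives $I_L^1\ge2\tau/3-o(1)$, which exceeds firm 1's other indices, as required.

At $t_1$ firm 2 charges $L$, so $I_H^2\le I_L^2=\tilde O(a^{-1/2})$. From then on, by induction, $m_j=\Omega(t)$, the indices of $L$ are positive, and $H$ is charged only at a positive index. Therefore

$$c=ag/s+\tilde O(\sqrt a),\qquad b\le ag/s+\tilde O(\sqrt a),\qquad n_j=O(a+\ln t).\tag{5}$$

The indices of $L$ now move by $O(1/t)$ per period. The mean of $H$ is at least $-s$, because $H$ has faced decoys only $O(\ln a)$ times. By (1), each trial of $H$ therefore lowers its index by $\Omega(1/n_j)$. Each decoy trial lowers its index by $\tilde\Omega(1)$.

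A run away from $L$ begins with all indices at most $I_L^j+O(1/t)$. It follows that, after $t_1$,

$$\text{runs away from }L\text{ have length }O(1),\text{ and }I_p^j\le I_L^j+O(1/t)\text{ for all }p.\tag{6}$$

Define $Z_j=n_j(I_H^j-I_L^j)$.

**Step 5: periods $t_1<t\le a^{5/4}$.** By (5),

$$I_L^1=\frac{ag\tau}{s(t-a-b)}+\tilde O(a^{-1/2}),\qquad I_H^1=\frac{ag-bs}{a+b}+\tilde O(a^{-1/2}).\tag{7}$$

Let $t^*=a(1+\tau/s)$. By (6) and (7), $t\le t^*+O(b)+\tilde O(\sqrt a)$ whenever $b\le a/20$. Firm 1's first return to $H$ occurs at a period $t_2=t^*+\tilde O(\sqrt a)$.

*Case 1: $b>a^{1/10}$.* Put $\nu=a(g+s)/s$ and $G(t)=w_t\big(\sqrt\nu-\nu/\sqrt{t-\nu}\big)$. Since $n_2=\nu+\tilde O(\sqrt a)$,

$$Z_2=ag-cs+G(t)-\tau b\,n_2/m_2+\tilde O(1).$$

At $t_2$ we had $b=\tilde O(1)$ and $Z_2\le O(1)$. As $c$ never falls,

$$Z_2\le G(t)-G(t_2)-\Omega(ab/t)+\tilde O(1).$$

We have $|G'|=\tilde O(a^{-1/2})$ and $|G|=\tilde O(\sqrt a)$. If $b\le a/20$, the bound is $\tilde O(1+b/\sqrt a)-\Omega(b)<0$. If $b>a/20$, it is $\tilde O(\sqrt a)-\Omega(a^{3/4})<0$. So firm 2 does not charge $H$, and there is no failure.

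*Case 2: $b\le a^{1/10}$.* Here $t=O(a)$ and $I_L^2=\tilde O(a^{-1/2})$. Suppose $t$ is a failure in which firm 1 charges $p\neq L$. Let $t'$ be the last period in which firm 2 charged $L$. By (6), $t-t'=O(1)$.

If firm 1 charged $L$ or $H$ at $t'$, then (1) shows that $I_H^2-I_L^2$ has risen by at most $\tilde O(a^{-3/2})$ since then. At $t$ we thus have

> **(I)** $|I_p^1-I_L^1|=O(1/a)$ and $|I_H^2-I_L^2|=\tilde O(a^{-3/2})$.

If instead firm 1 charged a decoy $J$ at $t'$, its index fell by $\tilde\Omega(1)$, so $p\ne J$. Let $f(t)=ag\tau/(s(t-a))$. By (6) and (7),

> **(II)** records at $J$ and at some $p\notin\{J,L\}$ both have index $f(t)+\tilde O(a^{-1/2})$ at $w_t$.

If $p=H$, its index in (II) is $g+\tilde O(a^{-1/2})$.

**Step 6: periods $a^{5/4}<t\le a^A$.** Now $I_L^j=\tilde O(a^{-1/4})$ and $Z_j\le O(a/t)$. Put $k=n_1-n_2$. The two indices of $L$ differ by $\tilde O((1+|k|)/t)$, so

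$$Z_1-Z_2=-ks-\gamma H\sum_Jh_J(L-J)+\tilde O\big((1+|k|)a^{-1/4}\big).\tag{8}$$

If both firms charge $H$, the left side is $O(a^{-1/4})$. Then $k=\tilde O(1)$, and Lemma 1 forces $ks+\gamma H\sum_Jh_J(L-J)$ to be the zero polynomial. Hence $k=0$ and $h=0$, so the records at $H$ are identical.

Whenever firm 2 charges $H$ in this range, $k=\tilde O(1)$. The lower bound on $k$ follows from (8). For the upper bound, consider firm 1's latest trial of $H$. If it came after $a^{5/4}$, apply (8) at that period. Otherwise (7) at that period gives $b\le ag/s-\Omega(a^{3/4})$, so $k<0$.

Consequently, if firm 2 charges $H$ at $t$ and either firm charges a decoy at $t$ or $t-1$, then

> **(III)** $0\le Z_2\le O(a/t)$, $b=c+\tilde O(1)$, and some decoy record has index within $O(1/t)$ of $I_L^1$ or $I_L^2$ at $w_t$.

**Step 7: periods $t>a^A$.** By (5) and (6), every price other than $L$ has size $O(a+\ln t)$ and is charged only at an index $\tilde O(t^{-1/2})$. By the choice of $A$, Lemma 2 applies with base $L$. So $H$ and a decoy are never charged in the same or consecutive periods, and $(H,H)$ requires identical records at $H$.

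**Step 8: the remaining possibility.** Suppose that none of (I)–(III) occurs. A first failure must then be a period $t>a^{5/4}$ with play $(H,H)$, identical records at $H$, and no decoy at $t-1$. In type A this contradicts (4), since $h$ never decreases.

Consider type B. We check the hypotheses of Lemma 4. Since $h=0$, no decoy has ever met $H$. Every decoy trial had a positive index, and the second hypothesis follows from (5). A trial of $H$ at $t-1$ would have lowered its index by $\Omega(1/n_j)$, which is much larger than $1/t$. So by (6), play at $t-1$ was $(L,L)$.

It remains to consider meetings between decoys. None occurs up to $t_1$. Fix a small constant $\eta>0$, and suppose firm 2's first decoy trial after $t_1$ comes by period $a^{1+\eta}$. The record involved has size $O(1)$. Its index is at most $o(1)$ at $t_1$ and positive at the trial. Since $w_{t_0}=O(1)$, the same record has index $O(\eta)$ at $w_{t_0}$. Together with (3), this contradicts Lemma 2 for small $\eta$, because $\{J,L\}\ne\{L,H\}$.

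After period $a^{1+\eta}$, the indices of $L$ are $O(t^{-\eta/3})$. By (6) and Lemma 2, two decoys then meet only if they are the same price with identical records. So Lemma 4 applies, and the records at $L$ are identical.

Now let $J=\sigma(L)$. In type B, $J$ and $\sigma(J)$ are distinct decoys and $\sigma^2(J)\ne J$. The two records at $J$ always differ, so $J$ has met only $L$. Let their sizes be $r_1$ and $r_2$. Then $N(J,L)=r_1-1$ and $N(L,J)=r_2$, so identical records at $L$ give $r_1=r_2+1$.

Firm 1 therefore once tried $J$ from size $r_2$, at a positive index. Firm 2's index of $J$ at $t-1$ exceeds that index by at least

$$\big(v(J,L)-v(J,\sigma(J))\big)/r_2=\tilde\Omega(1).$$

Yet firm 2 charged $L$ at $t-1$, at an index $O(t^{-1/6})$. This is a contradiction.

Thus, in the absence of (I)–(III), there is no failure. By (5), the firms settle at $L$.

### A.6. Proof of Theorem 2: the coincidences are exceptional

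Put $\ell=H-L$, $\kappa=\beta\ell^2$ and $z_J=(J-L)/\ell$. Then $(g,s,\tau,\kappa,\ell,z)$ are smooth coordinates near $\theta_0$. To invert them, use $\gamma\ell^2=g+s-\tau$ and $\tau=\gamma L\ell$, and then recover $\alpha$ from $s$. In these coordinates,

$$v(L+\ell x,\,L+\ell y)=-sx+\tau y+(g+s-\tau)xy-\kappa x(x-1).$$

So the values $v(L,\cdot)$ depend on neither $s$ nor $\kappa$. The parameter $\kappa$ enters only a decoy's own profit, with slope $-\zeta_J$, where the numbers $\zeta_J=z_J(z_J-1)$ are positive and distinct. Put $\zeta_H=0$.

Fix $M$. By (3), $a$ satisfies

$$\mu+w_a/\sqrt m-w_a/\sqrt a=g+\tilde O(1/a),$$

where $m$ and $\mu$ are the size and mean of one of $\tilde O(1)$ possible records at $L$. The left side increases in $a$ at rate $\tilde\Omega(1/a)$. Hence each range $[2^i,2^{i+1})$ contains only $\tilde O(1)$ *candidate* values of $a$. The list of candidates does not depend on $s$ or $\kappa$.

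Fix a candidate $a$. The entries of $N$ involving decoys, and the decoy records, can be chosen in $\tilde O(1)$ ways.

*Coincidence (I).* Vary only $s$. Fix $p$ and all entries of $N$ except $d$. Since $b\le a^{1/10}$ and $c=\Theta(a)$, there are $\tilde O(a^{11/10})$ choices. Treat $d=\Theta(a)$ as a real variable, and put $F_1=I_p^1-I_L^1$ and $F_2=I_H^2-I_L^2$. Then

$$\partial_dF_1=\Omega(1/a),\qquad|\partial_sF_1|=O(1),\qquad|\partial_dF_2|=\tilde O(a^{-3/2}),\qquad-\partial_sF_2=\Omega(1).$$

Take two solutions $(s,d)$ and $(s',d')$ of (I). The condition on $F_1$ gives $|d-d'|=O(1+a|s-s'|)$. The condition on $F_2$ then gives $|s-s'|=\tilde O(a^{-3/2})$. So the values of $s$ that allow (I) have measure $\tilde O(a^{-2/5})$.

*Coincidence (II).* Vary only $\kappa$, and fix $J$, $p$ and the decoy records. Take two solutions $(\kappa,t)$ and $(\kappa',t')$. Since $|f'|=\Omega(1/a)$, we have $|w_t-w_{t'}|=o(|f(t)-f(t')|)$. So for both $q=J$ and $q=p$,

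$$-\zeta_q(\kappa-\kappa')=(1+o(1))\big(f(t)-f(t')\big)+\tilde O(a^{-1/2}).$$

As $\zeta_J\ne\zeta_p$, this gives $|\kappa-\kappa'|=\tilde O(a^{-1/2})$. So the values of $\kappa$ that allow (II) have measure $\tilde O(a^{-1/2})$.

*Coincidence (III).* Again vary only $\kappa$. By (5) and $b=c+\tilde O(1)$, the entries of $N$ other than $d$ can be chosen in $\tilde O(\sqrt a)$ ways. Given these entries, $Z_2$ does not depend on $\kappa$, and it rises by $\tilde\Omega(\sqrt a/t)$ with each unit of $d$. So only $\tilde O(\sqrt a)$ values of $d$ satisfy $0\le Z_2\le O(a/t)$. For each of them, the decoy condition confines $\kappa$ to a set of measure $\tilde O(1/t)\le\tilde O(a^{-5/4})$. So the values of $\kappa$ that allow (III) have measure $\tilde O(a^{-1/4})$.

Every candidate satisfies $a\ge\exp(\Omega(M^2))$. Sum over the candidates and over the finitely many $\sigma$, and integrate over the remaining coordinates. For each $M$, the set of $\theta$ that allow any of (I)–(III) has measure $\exp(-\Omega(M^2))$. These measures are summable over the integers $M$. By the Borel–Cantelli lemma, almost every $\theta$ avoids all three coincidences for all large $M$. This proves Theorem 2. ∎
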